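\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde P}

\title{Neyman-Pearson Classification under Extremely Small Significance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neyman-Pearson (NP) classifier must keep its type I error below $\alpha$ with probability at least $1-\delta$. Distribution-free methods do so through an order statistic and need about $\alpha^{-1}\log(1/\delta)$ held-out observations from class 0. This requirement has been carried over to high-dimensional Naive Bayes models. We show that in these models its true dependence on $\alpha$ is doubly logarithmic. For any score that is a sum of one-feature terms of range at most $B$, we construct a threshold that controls the type I error under every class 0 distribution with independent features. When the score is the log density ratio up to an additive constant, the sample size necessary and sufficient for excess type II error $\eta$, uniformly in the dimension, is of order
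$$\eta^{-2}\log(1/\delta)+\log\log(1/\alpha).$$
As $\alpha\to0$, there is a sharp transition at $\log\log(1/\alpha)/\{2\kappa(B)\}$ observations, with $\kappa(B)$ explicit. Above it, our classifier attains the oracle power. Below it, no valid classifier improves in the worst case on one that ignores the data. For estimated scores, we obtain NP oracle inequalities at all levels, with no margin assumption or detection condition. For scores with arbitrary interactions, the corresponding requirement is $\sqrt{\log(1/\alpha)}$.
\end{abstract}

\section{Introduction}

Many classifiers are run a very large number of times on instances that almost all belong to one class. Errors on that class must then be exceedingly rare, and the user wants a guarantee that they are. This paper asks how much data such a guarantee takes.

Let $X\in\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$ be a vector of features, with law $Q$ in class 0 and law $P$ in class 1. A \emph{classifier} is a measurable map $\phi:\mathcal X\to[0,1]$ that assigns $x$ to class 1 with probability $\phi(x)$. Writing $Q\phi=\int\phi\,dQ$, its type I and type II errors are
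$$R_0(\phi)=Q\phi,\qquad R_1(\phi)=1-P\phi,$$
and $P\phi$ is its \emph{power}. In a Naive Bayes model, both $Q$ and $P$ are product laws. The logarithm of the density ratio $r=dP/dQ$ is then a sum of one-feature terms.

\subsection{Very small targets for the type I error}

Record linkage is a classical example. The rule of \citet{FS69} adds up log density ratios over the fields of a pair of records and compares the sum with a threshold. Since there are vastly more non-matching pairs than matching ones, the tolerable rate of false matches is tiny. Forensic and biometric identification are similar. In such problems, many moderately informative features together allow good power at a level such as $\alpha=10^{-6}$. The difficulty is to place the threshold, because it lies far beyond the scores of all the class 0 observations in a sample of ordinary size.

\subsection{NP oracle inequalities and the sample size requirement}

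The Neyman-Pearson (NP) paradigm \citep{Cannon02,SN05} takes as its target the \emph{oracle} $\phi^*$, which minimizes $R_1(\phi)$ subject to $R_0(\phi)\le\alpha$. Following \citet{RT11}, a trained classifier $\hat\phi$ should satisfy two \textbf{NP oracle inequalities} with probability at least $1-\delta$:
\begin{itemize}
\item[(I)] $R_0(\hat\phi)\le\alpha$;
\item[(II)] an explicit and vanishing bound on the excess type II error $R_1(\hat\phi)-R_1(\phi^*)$.
\end{itemize}
\citet{Tong13} proved such inequalities for plug-in classifiers in low dimensions, and \citet{ZFWT16} proved them for sparse Naive Bayes models in high dimensions. The latter work thresholds an estimate of $r$ at an order statistic of $m$ held-out class 0 scores, and assumes $m\ge4/(\alpha\delta)$. The umbrella algorithm of \citet{TFL18} lowers the requirement to $m\ge\log\delta/\log(1-\alpha)$, the sample size of a one-sided tolerance limit \citep{Wilks41}. For $\alpha=10^{-6}$ and $\delta=0.05$, this is still about three million.

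The factor $1/\alpha$ is unavoidable if (I) has to hold for all class 0 laws. Indeed, fix $\eta\in(\alpha,1)$ and let $Q'=(1-\alpha/\eta)Q+(\alpha/\eta)P$. A classifier with power above $\eta$ violates (I) under $Q'$. Since $Q'^{\otimes m}\ge(1-\alpha/\eta)^mQ^{\otimes m}$, a sample from $Q$ gives
\begin{equation}\label{eq:barrier}
\p(P\hat\phi>\eta)\le\delta(1-\alpha/\eta)^{-m}.
\end{equation}
But $Q'$ is in general not a product law, so this argument does not apply within the Naive Bayes model. \citet{ZFWT16} use independence to estimate $r$ and make no use of it for the threshold. They close their paper by asking for threshold estimates adapted to the way $r$ is estimated.

\subsection{Approaches beyond order statistics}

Existing ways around \eqref{eq:barrier} prescribe the shape of the tail. \citet{TXWF20} remove the sample size requirement under the Gaussian linear discriminant model. \citet{GFN26} reach levels $\alpha=o(1/m)$ when the tail of the score is well approximated by a generalized Pareto law. In the simulation literature, \citet{HLL24} study how missing tail information affects large deviation probabilities of i.i.d.\ sums, and derive informal guidelines on data size. Minimax rates over VC classes were characterized by \citet{KK24}, who allow a slack in the type I error when $Q$ is unknown. To our knowledge, the sample size needed when the features are independent and their laws are otherwise arbitrary has not been determined.

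\subsection{Contribution}

We determine this sample size, including its exact constant as $\alpha\to0$. Table~\ref{tab:summary} summarizes the answer.

\begin{table}[h]
\caption{Number of held-out class 0 observations that is necessary and sufficient as $\alpha\to0$, with $\delta$ fixed. The criteria for the last two rows are given in Sections~\ref{sec:arbitrary} and~\ref{sec:additive}.}\label{tab:summary}
\centering
\medskip
\begin{tabular}{llll}
(I) is required for & Score & Sample size & Reference\\ \hline
all laws & any & order $1/\alpha$ & classical\\
all product laws & any & order $\sqrt{\log(1/\alpha)}$ & Theorem~\ref{thm:arbitrary}\\
all product laws & additive, range $B$ & $\sim\log\log(1/\alpha)/\{2\kappa(B)\}$ & Theorem~\ref{thm:size}
\end{tabular}
\end{table}

The upper bound in the last row comes from a finite-sample oracle inequality, Theorem~\ref{thm:main}. It shows that estimating the threshold costs $O(\sqrt{\log(1/\delta)/m})$ in power, with the same constant in every dimension and at every level down to $\exp(-e^{cm})$. This cost is optimal at each such level. Theorem~\ref{thm:learn} applies the new threshold to the sparse nonparametric model of \citet{ZFWT16}.

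Several of our tools are borrowed. Unbiased estimation of an approximating polynomial, paired with lower bounds from moment-matching priors, is the method of \citet{LNS99}, \citet{CL11}, \citet{JVHW15} and \citet{WY16}. Its closest uses are those of \citet{TKV17} and \citet{VKVK19} for populations of binomial parameters. Our Lemma~\ref{lem:cheb} sharpens the exponent in a coefficient bound of the latter paper, and this is what yields the exact constant. Integration against a product of empirical marginals is the product-form estimator studied by \citet{KCJ22}. We boost its confidence by the median device of \citet{NY83}. The classifier of Section~\ref{sec:arbitrary} is an instance of conformal prediction \citep{VGS05}.

Section~\ref{sec:methods} constructs the threshold and states its oracle inequalities. Section~\ref{sec:sizes} gives the lower bounds and treats arbitrary scores. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

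\section{Methods}\label{sec:methods}

We first treat the score as fixed. It may come from another study, or from an independent part of the data on which we condition.

\subsection{Notations and definitions}

Throughout, $\alpha\in(0,1/3]$ and $\delta\in(0,1/10]$. The spaces $\mathcal X_j$ are arbitrary measurable spaces, so one feature may be a whole block of dependent measurements. We observe $V_1,\dots,V_m$ i.i.d.\ from $Q$, and $V_{ij}$ denotes the $j$-th feature of $V_i$. Put
$$\Lambda=\log(1/\alpha),\qquad \eps=\sqrt{\log(1/\delta)/m}.$$

\begin{defin}[valid rule]
A \emph{rule} maps $V_1,\dots,V_m$, and possibly independent randomness, to a classifier $\hat\phi$. It is \emph{valid} if $\p\{R_0(\hat\phi)>\alpha\}\le\delta$ for every product law $Q$ on $\mathcal X$.
\end{defin}

\begin{assumption}\label{as:null}
The class 0 law is $Q=\bigotimes_jQ_j$. The score is $S(x)=\sum_{j=1}^df_j(x_j)$, with known measurable functions $f_j:\mathcal X_j\to[0,B]$.
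\end{assumption}

\begin{assumption}\label{as:alt}
The class 1 law is $P=\bigotimes_jP_j$, with $|\log(dP_j/dQ_j)|\le B$ for each $j$.
\end{assumption}

Assumption~\ref{as:alt} is used only for the type II error. Both bounds concern single features, so $r$ may be exponentially large in $d$. This matters here, since the oracle power is at most $\alpha\|r\|_\infty$. Define
$$\psi=\log Qe^S,\qquad \sigma^2=1+\var_Q(S),\qquad \rho^2=\var_Q(S-\log r).$$
The \emph{misfit} $\rho$ is zero exactly when $r=e^{S-\psi}$, and we then call the score \emph{correct}. Even for a correct score, the normalizing constant $\psi$ is unknown. This is the situation when log odds ratios are carried over to a population with different feature frequencies.

We use the threshold classifiers
$$\phi_t(x)=\min\{1,\ m(S(x)-t)_+\},\qquad t\in\mathbb R.$$
They randomize only when $t<S(x)<t+1/m$. This makes $t\mapsto Q\phi_t$ continuous even when $S$ has atoms.

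\begin{defin}[critical exponent]\label{def:kappa}
Let $\omega=\log\coth(B/4)$ and $I(\gamma)=\sup_{g\ge0}(\gamma g-\log\cosh g)$. Define
$$\gamma_B=\max\{\gamma\in(0,1]:I(\gamma)\le\gamma\omega\},\qquad \kappa=\kappa(B)=\gamma_B\,\omega.$$
\end{defin}

Explicitly, $I(\gamma)=\frac{1+\gamma}2\log(1+\gamma)+\frac{1-\gamma}2\log(1-\gamma)$ on $[0,1]$, and $I(\gamma)=\infty$ for $\gamma>1$. On $(0,1]$, the ratio $I(\gamma)/\gamma$ increases strictly from $0$ to $\log2$. Hence
$$\kappa(B)=\log\coth(B/4)\quad\text{for }B\le\log9,\qquad \kappa(B)\sim8e^{-B}\quad\text{as }B\to\infty.$$

Fix any $\kappa'\in(0,\kappa)$ and write $K=e^B$. Unless stated otherwise, $c,C,C_1,\dots$ and $\eps_0$ are positive constants that depend only on $B$ and $\kappa'$. Unnumbered constants may change from line to line.

\subsection{Excess type II error of a threshold classifier}

Our first proposition says how much power is lost by leaving part of the level unused, and how much by misfit.

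\begin{prop}\label{prop:excess}
Under Assumption~\ref{as:null}, every $t$ satisfies
\begin{equation}\label{eq:tail}
Q\phi_t\le C_1e^{\psi-t}/\sigma.
\end{equation}
If Assumption~\ref{as:alt} also holds and $Q\phi_t\le\alpha$, then
\begin{equation}\label{eq:excess}
R_1(\phi_t)-R_1(\phi^*)\le e^{t-\psi}(\alpha-Q\phi_t)+\frac1m+C\,\frac{\rho+\rho^2}{\sqrt\Lambda}.
\end{equation}
\end{prop}

Consider the threshold $\psi+\log\{C_1/(\alpha\sigma)\}$. It has level $\alpha$ by \eqref{eq:tail}, and its first term in \eqref{eq:excess} is at most $C_1/\sigma$. Moreover, $S$ is spread over a range of order $\sigma$ under $P$. So when $\sigma$ is large, it suffices to estimate $\psi$ with an error that is small compared with $\sigma$. No observation near the threshold is needed for that.

\subsection{Normalizing constant estimate $\hat\psi$}

By independence, $\psi=\sum_j\log Q_je^{f_j}$. Replacing each $Q_je^{f_j}$ by a sample mean produces a bias of order $\sigma^2/m$, which is tolerable only if $m\gg\sigma$. We remove all but an exponentially small part of this bias.

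Let $T_k$ be the Chebyshev polynomial, defined by $T_k(\cos\vartheta)=\cos k\vartheta$. We have $\cosh\omega=(K+1)/(K-1)$ and $\cosh\omega+\cos\vartheta=\frac12e^\omega|1+e^{-\omega+\mathrm i\vartheta}|^2$. Expanding the logarithm gives, for $z\in[-1,1]$,
\begin{equation}\label{eq:series}
\log\Big(\frac{K+1}2+\frac{K-1}2z\Big)=a_0+\sum_{k\ge1}a_kT_k(z),\qquad a_k=\frac{2(-1)^{k-1}}ke^{-k\omega},
\end{equation}
where $a_0=\omega+\log\{(K-1)/4\}$.

For a polynomial $H$ of degree at most $n$, let $U_nH(z_1,\dots,z_n)$ be obtained by replacing each power $z^l$ with the average of all products of $l$ of the variables $z_1,\dots,z_n$ with distinct indices. For i.i.d.\ arguments with mean $z$, this is an unbiased estimate of $H(z)$. Put
$$Z_{ij}=\frac{2e^{f_j(V_{ij})}-K-1}{K-1}\in[-1,1],\qquad \bar Z_j=\frac1m\sum_{i=1}^mZ_{ij}.$$
Let $\gamma$ be the midpoint of $(\kappa'/\omega,\gamma_B)$, and define
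\begin{equation}\label{eq:psihat}
\hat\psi=\sum_{j=1}^d\Big\{a_0+\sum_{1\le k\le\gamma m}a_k\,U_mT_k(Z_{1j},\dots,Z_{mj})+\sum_{k>\gamma m}a_kT_k(\bar Z_j)\Big\}.
\end{equation}
The last sum makes the bias of each feature proportional to its variance. As a result, the next bound does not involve $d$.

\begin{prop}\label{prop:psi}
Under Assumption~\ref{as:null}, if $\eps\le1$, then with probability at least $1-\delta/4$,
$$|\hat\psi-\psi|\le C_2\big(\sigma\eps+\sigma^2e^{-\kappa'm}\big).$$
\end{prop}

\subsection{Threshold estimate $\hat t$}

The loss $C_1/\sigma$ exceeds our target $\eps$ when $\sigma\eps$ is small. In that case, we estimate $Q\phi_t$ directly by recombining features from different observations. Take $G=2\lceil4\log(4/\delta)\rceil+1$ disjoint groups of $\lfloor m/G\rfloor$ observations. Let $\widehat Q^{(l)}$ be the product of the $d$ empirical marginals of group $l$, and put
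$$\widehat F(t)=\operatorname{median}\{\widehat Q^{(l)}\phi_t:1\le l\le G\}.$$

\begin{prop}\label{prop:product}
Under Assumption~\ref{as:null}, suppose that $\eps$ is below a sufficiently small constant and that $\sigma\eps\le2$. Then for each fixed $t$, with probability at least $1-\delta/4$,
$$|\widehat F(t)-Q\phi_t|\le C_3\,\eps\,e^{\psi-t}.$$
\end{prop}

The factor $e^{\psi-t}$ cancels the factor $e^{t-\psi}$ in \eqref{eq:excess}. This is why the level will not affect the cost.

\begin{defin}[NP procedure for independent features]\label{def:proc}
Let $\eps_0$ be a sufficiently small constant. If $\eps>\eps_0$, return $\hat\phi\equiv0$. Otherwise proceed as follows.
\begin{description}
\item[Step 1] With $m'=\lfloor m/2\rfloor$, compute
$$\hat\sigma^2=1+\frac1{2m'}\sum_{j=1}^d\sum_{i=1}^{m'}\{f_j(V_{2i-1,j})-f_j(V_{2i,j})\}^2,\qquad \bar\psi=\hat\psi+4C_2\big(\hat\sigma\eps+\hat\sigma^2e^{-\kappa'm}\big).$$
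\item[Step 2] If $\hat\sigma\eps\ge1$, set $\hat t=\bar\psi+\log\{2C_1/(\alpha\hat\sigma)\}$. If $\hat\sigma\eps<1$, let $\hat t$ solve
\begin{equation}\label{eq:that}
\widehat F(t)+C_3\,\eps\,e^{\bar\psi-t}=\alpha.
\end{equation}
Return $\hat\phi=\phi_{\hat t}$.
\end{description}
\end{defin}

The left side of \eqref{eq:that} is continuous and decreases strictly from $\infty$ to $0$, so $\hat t$ is well defined.

\begin{theorem}[NP oracle inequalities at every level]\label{thm:main}
Under Assumption~\ref{as:null}, there is an event of probability at least $1-\delta$ on which the classifier of Definition~\ref{def:proc} satisfies
$$\mathrm{(I)}\qquad R_0(\hat\phi)\le\alpha.$$
On the same event, for every $P$ that satisfies Assumption~\ref{as:alt},
$$\mathrm{(II)}\qquad R_1(\hat\phi)-R_1(\phi^*)\le C\left\{\sqrt{\frac{\log(1/\delta)}m}+\sqrt{d\wedge\log(1/\alpha)}\;e^{-\kappa'm}+\frac{\rho+\rho^2}{\sqrt{\log(1/\alpha)}}\right\}.$$
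\end{theorem}

\begin{rem}
The corresponding result of \citet[Proposition 2.4]{ZFWT16} requires $m\ge4/(\alpha\delta)$, a margin assumption and a detection condition, and its threshold term is at best $m^{-1/4}$. The detection condition is motivated there by the risk that the threshold falls in an interval of values of $r$ that has no $Q$-mass. Such an interval has no $P$-mass either, so no power is lost in it.
\end{rem}

\begin{rem}
The procedure needs only polynomially many arithmetic operations after rounding. Rounding each $f_j$ down to a multiple of $1/(m\sqrt d)$ changes $\rho$ by at most $1/m$. The law of $S$ under $\widehat Q^{(l)}$ is then a convolution on $O(md^{3/2})$ grid points. The statistics $U_mT_k$ are combinations of elementary symmetric polynomials, and the infinite sum in \eqref{eq:psihat} is evaluated through \eqref{eq:series}.
\end{rem}

\subsection{Screening-based density ratio estimate}

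We now learn the score, in the sparse nonparametric model of \citet{ZFWT16}.

\begin{assumption}\label{as:sparse}
The laws $P$ and $Q$ are products on $[-1,1]^d$, with marginal densities $p_j$ and $q_j$. Outside a set $\mathcal A$ of $s$ features, $p_j=q_j$. For $j\in\mathcal A$, the two distribution functions differ by at least $D_0$ in supremum norm, and $p_j,q_j$ are $(\beta,L_0)$-H\"older with values in $[\underline\mu,\bar\mu]$, where $0<\underline\mu<\bar\mu$.
\end{assumption}

Split the class 1 sample into parts of sizes $n_1,n_2$, and the class 0 sample into parts of sizes $m_1,m_2,m_3$. Let $N=n_2\wedge m_2$.
\begin{enumerate}
\item On the first parts, apply the screening step of \citet{ZFWT16}: keep the features whose two empirical distribution functions differ by at least $D_0/2$.
\item On the second parts, estimate the retained densities by projection onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on $\lceil N^{1/(2\beta+1)}\rceil$ equal intervals. Clip the estimates $\hat p_j,\hat q_j$ to $[\underline\mu,\bar\mu]$.
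\item On the third part, apply Definition~\ref{def:proc} to the retained features, with $B=2\log(\bar\mu/\underline\mu)$ and $f_j=\log(\hat p_j/\hat q_j)+B/2$.
\end{enumerate}

\begin{theorem}[NP oracle inequalities for the learned classifier]\label{thm:learn}
Whenever $Q$ is a product law, the resulting classifier has $R_0(\hat\phi)\le\alpha$ with probability at least $1-\delta$. Suppose further that Assumption~\ref{as:sparse} holds, that $\delta_1,\delta_2\in(0,1)$, and that $n_1\wedge m_1\ge8D_0^{-2}\log(4d/\delta_1)$. Put $\rho_N^2=\delta_2^{-1}sN^{-2\beta/(2\beta+1)}$. Then with probability at least $1-\delta-\delta_1-\delta_2$, we have both $R_0(\hat\phi)\le\alpha$ and
$$R_1(\hat\phi)-R_1(\phi^*)\le C\left\{\sqrt{\frac{\log(1/\delta)}{m_3}}+\sqrt{s\wedge\Lambda}\;e^{-\kappa'm_3}+\frac{\rho_N+\rho_N^2}{\sqrt\Lambda}\right\},$$
where $C$ depends only on $\beta,L_0,\underline\mu,\bar\mu$ and $\kappa'$.
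\end{theorem}

To read this bound, let $\alpha\to0$ with $D_0$ and the tolerances fixed. Suppose that $s$ is of order $\Lambda$, the smallest order that permits non-vanishing oracle power. Then the excess type II error tends to zero as soon as
$$n_1\wedge m_1\gg\log d,\qquad N\gg\{\log(1/\alpha)\}^{\frac12+\frac1{4\beta}},\qquad m_3\gg\log\log(1/\alpha).$$
The whole training sample is thus polylogarithmic in $1/\alpha$. We have not tried to exploit a margin assumption, under which the density estimation term of \citet{ZFWT16} has a larger exponent at fixed $\alpha$.

\section{Minimum sample sizes}\label{sec:sizes}

The lower bounds of this section hold for all valid rules, whether or not they threshold the score. They use only binary features.

\subsection{Additive scores}\label{sec:additive}

\begin{theorem}[lower bounds]\label{thm:lower}
In both statements, $S$ and $Q$ satisfy Assumption~\ref{as:null}, and $dP=e^{S-\psi}dQ$.
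\begin{itemize}
\item[(a)] For all $\alpha,\delta,m$, there are $S$ and $Q$ such that every valid rule has
$$\p\big\{R_1(\hat\phi)-R_1(\phi^*)\ge c\,(1\wedge\eps)\big\}\ge1/2.$$
\item[(b)] Fix $\kappa''>\kappa(B)$ and let $\alpha\to0$. There is a score $S$, depending on $\alpha$, with the following property. For every valid rule that uses $m\le\log\log(1/\alpha)/(2\kappa'')$ observations, some $Q$ gives
$$R_1(\phi^*)=o(1),\qquad \E R_1(\hat\phi)\ge1-\delta-o(1).$$
The $o(1)$ terms depend only on $\alpha,B,\kappa''$.
\end{itemize}
\end{theorem}

The value $1-\delta$ in (b) is attained by the valid rule that ignores the data, returning $\hat\phi\equiv1$ with probability $\delta$ and $\hat\phi\equiv0$ otherwise.

Let $m^*(\alpha,\delta,\eta)$ be the least $m\ge1$ with the following property. For every $d$, every $\mathcal X$ and every score as in Assumption~\ref{as:null}, some valid rule has excess type II error at most $\eta$ with probability at least $1-\delta$, whenever $Q$ is a product law and the score is correct.

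\begin{theorem}[the minimum sample size]\label{thm:size}
There are positive constants $c,C,\eta_0$, depending only on $B$, such that for all $\alpha\le1/3$, $\delta\le1/10$ and $\eta\le\eta_0$,
$$c\left\{\frac{\log(1/\delta)}{\eta^2}+\log\log\frac1\alpha\right\}\le m^*(\alpha,\delta,\eta)\le C\left\{\frac{\log(1/\delta)}{\eta^2}+\log\log\frac1\alpha\right\}.$$
Moreover, for every fixed $\delta\in(0,1/10]$ and $\eta\in(0,1/2]$,
$$\lim_{\alpha\to0}\frac{m^*(\alpha,\delta,\eta)}{\log\log(1/\alpha)}=\frac1{2\kappa(B)}.$$
\end{theorem}

The change in the formula for $\kappa$ at $B=\log9$ reflects two different obstacles. For $B\le\log9$, the obstacle is that $m$ observations admit unbiased estimates of polynomials only up to degree $m$. For $B>\log9$, the estimates of the terms of degree above $\gamma_Bm$ are already too noisy to be useful.

\subsection{Arbitrary scores}\label{sec:arbitrary}

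Now let $S$ be any measurable function, possibly unbounded and with interactions of any order. For a new point $x$, define
$$\widehat Q^{x}=\bigotimes_{j=1}^d\frac1{m+1}\Big(\delta_{x_j}+\sum_{i=1}^m\delta_{V_{ij}}\Big),\qquad \hat\phi_{\mathrm{perm}}(x)=\1\big[\widehat Q^{x}\{S\ge S(x)\}\le\alpha\delta\big],$$
where $\delta_{x_j}$ denotes a point mass. This is the conformal test that permutes each feature separately.

Let $\mathcal M(Q)$ consist of the finite mixtures of product laws $P'$ that satisfy Assumption~\ref{as:alt} and $\KL(P'\|Q)\le2\Lambda$. The last condition includes the range of interest: as $\alpha\to0$, the oracle power against $P'$ passes from 0 to 1 when $\KL(P'\|Q)/\Lambda$ crosses 1.

\begin{theorem}[arbitrary scores]\label{thm:arbitrary}
There are constants $c,C>0$, depending only on $B$, for which the following hold.
\begin{itemize}
\item[(a)] The rule $\hat\phi_{\mathrm{perm}}$ is valid for every $S$ and $m\ge1$. Let $Q$ be a product law, $P\in\mathcal M(Q)$ and $\eta\in(0,1)$. If $Q(S>t)\le(\delta\eta)^2\alpha^{1+C/m}$, then
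$$\E R_1(\hat\phi_{\mathrm{perm}})\le P(S\le t)+\eta.$$
\item[(b)] Let $\alpha\to0$ and $1\le m=o(\sqrt\Lambda)$. There are a product law $Q$, a law $P\in\mathcal M(Q)$ and a threshold $t$ such that the score $S=\log(dP/dQ)$ satisfies
$$Q(S>t)\le\alpha^{1+c/m},\qquad P(S\le t)=o(1),$$
while every valid rule has $\E R_1(\hat\phi)\ge1-\delta-o(1)$.
\end{itemize}
\end{theorem}

Call a rule \emph{lossless} if, for some $\xi=o(\sqrt\Lambda)$, its expected power is at least that of every classifier $\1\{S>t\}$ of type I error at most $\alpha e^{-\xi}$, up to $o(1)$. The unit $\sqrt\Lambda$ is the order of the standard deviation of $\log r$ in a Naive Bayes model whose oracle power stays away from 0 and 1. Fix $\delta$. Part (a) with $\eta=1/\Lambda$ gives a valid and lossless rule for every score when $m\gg\sqrt\Lambda$. Part (b) shows that no such rule need exist when $m\ll\sqrt\Lambda$, even if the score is the exact log density ratio.

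\section{Discussion}\label{sec:discussion}

Independence of the class 0 features reduces the sample size needed for the threshold from $1/\alpha$ to $\sqrt{\log(1/\alpha)}$. Adapting the threshold to an additive score reduces it further to $\log\log(1/\alpha)$. Neither reduction can be improved.

These guarantees rely on independence, and \eqref{eq:barrier} shows that some structural assumption is indispensable. It would be valuable to know whether the iterated logarithm persists for Markov chains or for features with a sparse dependency graph. Additive scores with unbounded terms are covered here only by Theorem~\ref{thm:arbitrary}, and their exact requirement is open. Finally, the constants in Definition~\ref{def:proc} can be read off the proofs but are conservative. We have not optimized them or studied the procedure numerically.

\appendix
\section{Technical Lemmas and Proofs}

Write $v_j=\var_Q(f_j)$, $L_j=f_j-\log Q_je^{f_j}$ and $L=\sum_jL_j=S-\psi$. Let $\tP=\bigotimes_j\tP_j$, where $d\tP_j=e^{L_j}dQ_j$. Note that $|L_j|\le B$, so $\tP$ satisfies Assumption~\ref{as:alt}. Write $\ell=\log r$, and under Assumption~\ref{as:alt} write $\ell_j=\log(dP_j/dQ_j)$.

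\begin{lem}\label{lem:basic}
Let $M,M'$ be probability measures with $|\log(dM'/dM)|\le b$. In (a) and (b), the symbol $\asymp$ means equality up to positive factors that depend only on $b$.
\begin{itemize}
\item[(a)] $\var_{M'}(W)\asymp\var_M(W)$ for every bounded $W$.
\item[(b)] If $|W|\le b$, then $\log Me^{W-MW}\asymp\var_M(W)$. In particular, for $W=\log(dM'/dM)$, we have $M'W\asymp-MW\asymp\var_M(W)$.
\item[(c)] Let Assumption~\ref{as:null} hold, and let $P$ satisfy Assumption~\ref{as:alt}. For $J\subset\{1,\dots,d\}$, put $\sigma_J^2=1+\sum_{j\in J}v_j$. Under $P$, the sum $\sum_{j\in J}f_j$ falls in any given interval of length $h$ with probability at most $C(1+h)/\sigma_J$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from $\var_M(W)=\min_aM(W-a)^2$.

For (b), the function $y\mapsto\log Me^{y(W-MW)}$ vanishes at 0 together with its derivative. Its second derivative is the variance of $W$ under a tilted law, and by (a) this is comparable with $\var_M(W)$ for $y\in[0,1]$. For the last claim, apply this to $W$ under $M$ and to $-W$ under $M'$, using $Me^W=M'e^{-W}=1$.

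Part (c) is trivial if $\sigma_J^2\le2$. Otherwise, (a) applied to each feature shows that the sum has variance $v\ge c\sigma_J^2$ under $P$. By the Berry--Esseen theorem, its distribution function is uniformly within $CB/\sqrt v$ of a normal one with variance $v$. The claim follows.
\end{proof}

We often use the following consequence of (a): a sum of one-feature terms has comparable variances under $Q$, $P$ and $\tP$.

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
The first bound uses the argument of \citet[Lemma 47]{PPV10}. By Lemma~\ref{lem:basic}(c) for $\tP$,
$$Q\phi_t\le e^{\psi-t}\,\tP\big[e^{t-S}\1\{S>t\}\big]\le e^{\psi-t}\sum_{k\ge0}e^{-k}\,\tP(t+k<S\le t+k+1)\le C_1e^{\psi-t}/\sigma.$$

For \eqref{eq:excess}, we may assume $\rho^2\le\sqrt\Lambda$, since the bound is otherwise trivial. Put $a=t-\psi$ and $D=\ell-L$. Then
$$P\phi^*-P\phi_t\le e^a(\alpha-Q\phi_t)+Q\big[(e^\ell-e^a)(\phi^*-\phi_t)\big].$$
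The last integrand can be positive in only two cases.
\begin{itemize}
\item If $\ell>a$ and $\phi_t<1$, then $a-|D|<L<a+1/m$. The integrand is at most $e^\ell\min(1,\ell-a)\phi^*\le e^\ell\{1/m+\min(1,|D|)\}\phi^*$.
\item If $\ell<a$ and $\phi_t>0$, then $\ell<a<L$, so $|L-a|\le|D|$. The integrand is at most $(e^L-e^\ell)\phi_t\le e^L\min(1,|D|)\phi_t$.
\end{itemize}
With $H=\min(1,|D|)\,\1\{|L-a|\le1+|D|\}$, it therefore remains to prove
\begin{equation}\label{eq:H}
P(H\phi^*)+\tP(H\phi_t)\le C(\rho+\rho^2)/\sqrt\Lambda.
\end{equation}

Write $D_J=\sum_{j\in J}(\ell_j-L_j)$. Each summand equals $\log(dP_j/d\tP_j)$ and is bounded by $2B$ in absolute value. By Lemma~\ref{lem:basic}(a) and (b), the variance and the absolute mean of $D_J$ are at most $C\rho^2$, under both $P$ and $\tP$. Hence, for every $J$,
\begin{equation}\label{eq:D}
(MD_J^2)^{1/2}\le C(\rho+\rho^2),\qquad M\in\{P,\tP\}.
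\end{equation}

\emph{Case 1: $\sigma^2\le c_0\Lambda$, for a small constant $c_0$.} We have $Qe^{2L}=\prod_j(1+\var_Qe^{L_j})\le e^{C\sigma^2}$. In the same way, $Qe^{2\ell}\le e^{C\var_Q(\ell)}\le e^{C(\sigma^2+\rho^2)}$. Since $\rho^2\le\sqrt\Lambda$, both quantities are at most $C\alpha^{-1/2}$ if $c_0$ is small enough. Both classifiers have level $\alpha$, so the Cauchy--Schwarz inequality gives $P\phi^*\le C\alpha^{1/4}$ and $\tP\phi_t\le C\alpha^{1/4}$. A second application, with $H\le|D|$ and \eqref{eq:D}, bounds the left side of \eqref{eq:H} by $C(\rho+\rho^2)\alpha^{1/8}$. This suffices because $\alpha^{1/8}\le C/\sqrt\Lambda$.

\emph{Case 2: $\sigma^2>c_0\Lambda$.} Add features to a set $J_1$ one at a time until it carries at least half of $\sum_jv_j$, and let $J_2$ be its complement. Since $v_j\le B^2$, both $\sigma_{J_1}$ and $\sigma_{J_2}$ are at least $c\sigma$. As $|D|\le2\max_i|D_{J_i}|$,
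$$H\le\sum_{i=1,2}\min(1,2|D_{J_i}|)\,\1\{|L-a|\le1+2|D_{J_i}|\}.$$
In the $i$-th term, condition on the features in $J_i$ and apply Lemma~\ref{lem:basic}(c) to the others. Using $\min(1,2y)(3+4y)\le10y$ for $y\ge0$, we get, for $M\in\{P,\tP\}$,
$$MH\le\frac C\sigma\sum_{i=1,2}M|D_{J_i}|\le\frac{C(\rho+\rho^2)}{\sqrt\Lambda}.$$
This proves \eqref{eq:H}.
\end{proof}

The next lemma and the proof of Theorem~\ref{thm:lower}(b) use the same elementary facts. Every complex $z$ can be written as $\cos(\vartheta+\mathrm ig)$, with $\vartheta$ real and $g\ge0$. Then $|1\pm z|=\cosh g\pm\cos\vartheta$, and
\begin{equation}\label{eq:ellipse}
\Big|\frac{1+z}2\Big|+\Big|\frac{1-z}2\Big|=\cosh g,\qquad |T_k(z)|\le e^{kg}.
\end{equation}

\begin{lem}\label{lem:cheb}
Let $0<\gamma\le1$, $1\le k\le\gamma m$ and $n=\lceil k/\gamma\rceil$. On $[-1,1]^m$, every first partial derivative of $U_mT_k$ has absolute value at most
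$$\frac{n(n+1)}m\,e^{kI(\gamma)/\gamma}.$$
\end{lem}

\begin{proof}
Note that $k\le n\le m$. We first bound $U_nT_k$ on $[-1,1]^n$. It is symmetric and affine in each variable. So it suffices to bound its value $b_i$ at a vertex with $i$ coordinates equal to $1$ and the rest equal to $-1$. Unbiasedness for variables with values $\pm1$ gives the polynomial identity
$$T_k(z)=\sum_{i=0}^nb_i\binom ni\Big(\frac{1+z}2\Big)^i\Big(\frac{1-z}2\Big)^{n-i}.$$
Substitute $z=(w-1)/(w+1)$ for complex $w\ne-1$. Then \eqref{eq:ellipse} gives $\cosh g=(1+|w|)/|1+w|$. The definition of $I$ gives $kg\le kI(\gamma)/\gamma+n\log\cosh g$. Therefore
$$\Big|\sum_{i=0}^nb_i\binom niw^i\Big|=|1+w|^n|T_k(z)|\le e^{kI(\gamma)/\gamma}(1+|w|)^n,$$
and the bound extends to $w=-1$ by continuity. For $0<i<n$, Cauchy's estimate on the circle $|w|=i/(n-i)$ yields
$$|b_i|\binom ni\Big(\frac in\Big)^i\Big(1-\frac in\Big)^{n-i}\le e^{kI(\gamma)/\gamma}.$$
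The factor multiplying $|b_i|$ is the largest probability of the law $\mathrm{Bin}(n,i/n)$, so it is at least $1/(n+1)$. Also $|b_0|=|b_n|=1$. Thus $|U_nT_k|\le(n+1)e^{kI(\gamma)/\gamma}$ on the cube. The same bound holds for its partial derivatives, because it is affine in each variable.

Finally, $U_mT_k$ is the average of $U_nT_k$ over all subsets of $n$ variables, as one checks on each power $z^l$. A given variable belongs to a fraction $n/m$ of these subsets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
By \eqref{eq:series}, $\log Q_je^{f_j}=a_0+\sum_ka_kT_k(\E Z_{1j})$. The bias of $\hat\psi$ thus comes only from the function $R=\sum_{k>\gamma m}a_kT_k$. On $[-1,1]$, we have $|T_k'|\le k^2$ and $|T_k''|\le k^4$. Since $\gamma\omega>\kappa'$, it follows that $\|R''\|_\infty\le Ce^{-\kappa'm}$. Taylor's formula and the bound $\var(Z_{1j})\le Cv_j$ give
$$|\E\hat\psi-\psi|\le\tfrac12\|R''\|_\infty\sum_j\var(\bar Z_j)\le C\sigma^2e^{-\kappa'm}.$$

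Next, view $\hat\psi$ as a function of the $md$ independent variables $Z_{ij}$. Since $\gamma<\gamma_B$, we have $I(\gamma)/\gamma<\omega$. By Lemma~\ref{lem:cheb}, each partial derivative is bounded by
$$\frac Cm\sum_{k\ge1}k\,e^{-k\{\omega-I(\gamma)/\gamma\}}+\frac2m\sum_{k\ge1}k\,e^{-k\omega}\le\frac Cm.$$
Reveal the variables one at a time. The increments of the Doob martingale of $\hat\psi$ are bounded by $C/m$, and the increment for $Z_{ij}$ has conditional variance at most $Cv_j/m^2$. These variances sum to at most $C\sigma^2/m$. Bernstein's inequality for martingales \citep{Freedman75} gives
$$\p(|\hat\psi-\E\hat\psi|>y)\le2\exp\Big(-\frac{c\,my^2}{\sigma^2+y}\Big).$$
Since $\eps\le1\le\sigma$, the right side is at most $\delta/4$ when $y$ is a large enough constant multiple of $\sigma\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Let $n=\lfloor m/G\rfloor$. For small $\eps$, we have $n\ge c/\eps^2$ and $\theta:=2K/n\le1$. The hypothesis $\sigma\eps\le2$ then gives $\sigma^2\le Cn$.

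Consider one group, with empirical marginals $\widehat Q_j$ and their product $\widehat Q$. Define independent random measures by $dW_j=e^{L_j}d\widehat Q_j$, and let $W=\bigotimes_jW_j$. The function $u=e^{t-S}\phi_t$ takes values in $[0,1]$, and by \eqref{eq:tail},
$$Wu=e^{t-\psi}\widehat Q\phi_t,\qquad \E Wu=\tP u=e^{t-\psi}Q\phi_t\le C_1/\sigma.$$

Put $\chi_j=\var_Q(e^{L_j})\le K^2v_j$. For a bounded function $h$ on $\mathcal X_j$, let $\bar h=\tP_jh$. Writing $h=\bar h+(h-\bar h)$ and using $e^{L_j}\le K$, we obtain
$$\E(W_jh)^2=\bar h^2+\frac1n\var_Q(e^{L_j}h)\le\Big(1+\frac{2\chi_j}n\Big)\big\{\bar h^2+\theta\var_{\tP_j}(h)\big\}.$$
The expression in braces equals $\E(W_j'h)^2$, where $W'_j$ is $\tP_j$ with probability $1-\theta$ and otherwise is a point mass at a draw from $\tP_j$. Take the $W'_j$ independent of each other and of the data. Replace $W_j$ by $W'_j$ for one $j$ at a time, conditioning on the other factors. With $W'=\bigotimes_jW'_j$, this gives
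$$\E(Wu)^2\le e^{2K^2\sigma^2/n}\,\E(W'u)^2.$$

Now $W'u$ is the conditional expectation of $u$ under $\tP$ given a random set of features, which contains each feature independently with probability $\theta$. Let $u=\sum_Ju_J$ be the orthogonal Hoeffding decomposition under $\tP$. Then
$$\E(W'u)^2=\sum_J\theta^{|J|}\tP u_J^2\le(\tP u)^2+\theta.$$
Since $\sigma^2\le Cn$, we conclude that
$$\var(Wu)\le\big(e^{2K^2\sigma^2/n}-1\big)\frac{C_1^2}{\sigma^2}+e^{2K^2\sigma^2/n}\theta\le\frac Cn\le C\eps^2.$$
By Chebyshev's inequality, each group errs by more than $C_3\eps e^{\psi-t}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-G/8}\le\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\eps>\eps_0$ is trivial, so let $\eps\le\eps_0$. Then $m\ge\eps_0^{-2}\log(1/\delta)$. In proving (II), we may assume $\rho^2\le\sqrt\Lambda$.

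The variable $\hat\sigma^2-1$ has mean $\sigma^2-1$ and is a sum of independent terms in $[0,B^2/(2m')]$. For small $\eps_0$, Bernstein's inequality gives $\p(|\hat\sigma^2-\sigma^2|>\sigma^2/2)\le2e^{-cm}\le\delta/4$. Put $\Delta=\sigma\eps+\sigma^2e^{-\kappa'm}$. With Proposition~\ref{prop:psi}, we find that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:good}
\sigma/2\le\hat\sigma\le2\sigma,\qquad \psi\le\bar\psi\le\psi+17C_2\Delta.
\end{equation}

If $\sigma\eps\le2$, we need two more events. In this case $\Delta\le2+4me^{-\kappa'm}\le C$, so \eqref{eq:good} implies $C_3(1+e^{\bar\psi-\psi})\le C_4$ for a constant $C_4$. Choose nonrandom $t_\alpha$ and $t_1$ with
$$Q\phi_{t_\alpha}=\alpha,\qquad Q\phi_{t_1}+C_4\,\eps\,e^{\psi-t_1}=\alpha,$$
and require the conclusion of Proposition~\ref{prop:product} at both points. The total failure probability is at most $\delta$. We work on the remaining event.

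\emph{Case 1: $\hat\sigma\eps<1$.} Then $\sigma\eps\le2$. The left side of \eqref{eq:that} is at least $\alpha$ at $t_\alpha$ and at most $\alpha$ at $t_1$. Hence $t_\alpha\le\hat t\le t_1$. The first inequality gives (I). The second gives $R_1(\hat\phi)\le R_1(\phi_{t_1})$. At $t_1$, the first term of \eqref{eq:excess} equals $C_4\eps$, and (II) follows because $1/m\le\eps$.

\emph{Case 2: $\hat\sigma\eps\ge1$.} Then $1/\sigma\le2\eps$. Let $t_0=\psi+\log\{C_1/(\alpha\sigma)\}$. By \eqref{eq:good},
$$t_0\le\hat t\le t_0+\log4+17C_2\Delta.$$
Since $Q\phi_{t_0}\le\alpha$ by \eqref{eq:tail}, we obtain (I). At $t_0$, the first term of \eqref{eq:excess} is at most $C_1/\sigma\le2C_1\eps$. By Lemma~\ref{lem:basic}(c),
$$R_1(\hat\phi)-R_1(\phi_{t_0})\le P(t_0<S\le\hat t+1)\le\frac{C(1+\Delta)}\sigma\le C\big(\eps+\sigma e^{-\kappa'm}\big).$$
We always have $\sigma^2\le1+dB^2$. So (II) is proved if $\sigma^2\le A\Lambda$, where the constant $A$ is chosen next.

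Suppose that $\sigma^2>A\Lambda$. By Lemma~\ref{lem:basic}(b) and the bound $\var_Q(\ell)\ge\frac12\var_Q(S)-\rho^2$, there is a constant $c_1>0$ such that
$$PL=P\ell-P(\ell-L)\ge c\var_Q(\ell)-C\rho^2\ge c_1\sigma^2-C\Lambda.$$
If $\eps_0$ is small enough, then
$$\hat t+1-\psi\le C\Lambda+17C_2\sigma^2(\eps+e^{-\kappa'm})\le C\Lambda+c_1\sigma^2/4.$$
For large $A$, the mean of $S$ under $P$ therefore exceeds $\hat t+1$ by at least $c_1\sigma^2/2$. Its variance is at most $C\sigma^2$. Chebyshev's inequality gives $R_1(\hat\phi)\le C/\sigma^2\le C\eps$, which proves (II).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Given the first two parts of the samples, the score satisfies Assumption~\ref{as:null}. The claim on the type I error thus follows from Theorem~\ref{thm:main}.

By the Dvoretzky--Kiefer--Wolfowitz inequality, all $2d$ empirical distribution functions have error less than $D_0/4$, except with probability $4d\exp\{-(n_1\wedge m_1)D_0^2/8\}\le\delta_1$. The retained set is then $\mathcal A$; this is Proposition 2.5 of \citet{ZFWT16}.

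Let $k$ be the number of intervals. For $j\in\mathcal A$, the projection estimate of $p_j$ has integrated squared bias at most $Ck^{-2\beta}$ by Taylor's formula, and integrated variance at most $C\bar\mu k/N$. Clipping does not increase the error, and the same holds for $q_j$. When the retained set is $\mathcal A$,
$$\rho^2\le C\sum_{j\in\mathcal A}\big(\|\hat p_j-p_j\|_2^2+\|\hat q_j-q_j\|_2^2\big).$$
By Markov's inequality, the right side is at most $C\rho_N^2$ with probability at least $1-\delta_2$. The oracle can be taken to depend only on the $s$ features in $\mathcal A$. Theorem~\ref{thm:main}, applied to these features, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $d=\lceil A\Lambda\rceil$, where $A$ is a large constant depending on $B$. Let $Q_\theta=\mathrm{Bern}(\theta)^{\otimes d}$ and $Y=\sum_jX_j$. Let $F(\theta,\tau)$ be the probability under $Q_\theta$ that $Y+U>\tau$, where $U$ is independent and uniform on $[0,1]$. Define $\tau_0$ by $F(1/2,\tau_0)=\alpha$. By symmetry and Hoeffding's inequality,
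$$d/2\le\tau_0\le d/2+\sqrt{d\Lambda/2}+1.$$
Put $p=(\tau_0+\sqrt d)/d$, so that $1/2+d^{-1/2}\le p\le1/2+3A^{-1/2}$. Take $Q=Q_{1/2}$ and $S=Y\log\{p/(1-p)\}$. For large $A$, Assumption~\ref{as:null} holds. Also $P=Q_p$, and the oracle power is $F(p,\tau_0)$.

Let $h=(1\wedge\eps)/(5\sqrt d)$ and $\tau_1=\tau_0+hd/4$. For an integer $k$ and $\tau\in(k,k+1)$, direct differentiation gives
$$\partial_\tau F=-Q_\theta(Y=k),\qquad \partial_\theta F=\Big\{(k+1-\tau)\frac k\theta+(\tau-k)\frac{d-k}{1-\theta}\Big\}Q_\theta(Y=k).$$
For large $A$ and $\tau\in[\tau_0,\tau_1]$, both $k$ and $d-k$ are at least $d/4$. Hence $y\mapsto F(1/2+y,\tau_0+yd/4)$ is nondecreasing on $[0,h]$, and $F(1/2+h,\tau_1)\ge\alpha$.

Since $p>1/2+h$, the Neyman-Pearson lemma shows that every classifier of level $\alpha$ under $Q_{1/2+h}$ has power at most $F(p,\tau_1)$. For a valid rule, the event $\mathcal E=\{P\hat\phi>F(p,\tau_1)\}$ therefore has probability at most $\delta$ under sampling from $Q_{1/2+h}$. Moreover,
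$$\KL\big(Q_{1/2}^{\otimes m}\,\|\,Q_{1/2+h}^{\otimes m}\big)=-\frac{md}2\log(1-4h^2)\le4mdh^2\le0.16\log(1/\delta).$$
Under sampling from $Q_{1/2}$, the data processing inequality thus gives $\p(\mathcal E)\log(1/\delta)-\log2\le0.16\log(1/\delta)$. As $\delta\le1/10$, this implies $\p(\mathcal E)<1/2$.

The interval $[\tau_0,\tau_1]$ lies within $\sqrt d$ of $dp$. By the local limit theorem for the binomial law, the density of $Y+U$ under $P$ is at least $c/\sqrt d$ there. Outside $\mathcal E$, the excess type II error is therefore at least
$$F(p,\tau_0)-F(p,\tau_1)\ge ch\sqrt d\ge c\,(1\wedge\eps).\qedhere$$
\end{proof}

The remaining lower bounds use the following estimate. For any $P\ll Q$, with $\ell=\log(dP/dQ)$,
\begin{equation}\label{eq:np}
P(\ell>\Lambda)\le P\phi^*\le e^{-\sqrt\Lambda}+P(\ell>\Lambda-\sqrt\Lambda).
\end{equation}
The first inequality holds because $Q(\ell>\Lambda)\le\alpha$ by Markov's inequality. The second holds because $P[\phi^*\1\{\ell\le\Lambda-\sqrt\Lambda\}]\le e^{\Lambda-\sqrt\Lambda}Q\phi^*$.

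\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We construct two priors on $Q$ under which the sample and a new class 1 point have almost the same joint law. The oracle power will tend to one under the first prior and to zero under the second. Constants in this proof may depend on $\kappa''$.

\emph{Step 1: parameters.} A rule may ignore observations, so we can take $m=\lfloor(\log\Lambda)/(2\kappa'')\rfloor$. Then $\sqrt\Lambda$ is of order $e^{\kappa''m}$. Since $\kappa''/\omega>\gamma_B$, we have $I(\kappa''/\omega)>\kappa''$. By the definition of $I$ as a supremum, there are $g>0$ and $\gamma>0$, with $\gamma$ slightly below $\kappa''/\omega$, such that
$$\gamma\omega<\kappa''<\gamma g-\log\cosh g.$$
Put $k=\lceil\gamma m\rceil$, which is at least 2 for small $\alpha$, and $\zeta=e^{-kg}(\cosh g)^{m+1}$. Then
\begin{equation}\label{eq:scales}
m^2\zeta\sqrt\Lambda\to0,\qquad k^{-2}e^{-k\omega}\sqrt\Lambda\to\infty.
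\end{equation}

\emph{Step 2: priors.} The score is $S(x)=B\sum_{j\le d}x_j$ on $\{0,1\}^d$, with $d$ chosen in Step 5. For $\vartheta\in[0,\pi]$, put
$$\theta=\frac{1+\cos\vartheta}2,\qquad \mu=1+(K-1)\theta=\frac{K-1}2(\cosh\omega+\cos\vartheta)\in[1,K].$$
If $Q_j=\mathrm{Bern}(\theta)$, then $P_j=\mathrm{Bern}(K\theta/\mu)$ and $\ell_j(x)=Bx-\log\mu$. Under the prior $\pm$, the angles $\vartheta_1,\dots,\vartheta_d$ are i.i.d.\ with density
$$\frac1\pi\Big(1\pm\frac{\mu}{2K}\cos k\vartheta\Big).$$
This integrates to one because $k\ge2$, and it is at least $1/(2\pi)$. The factor $\mu$ is included to cancel the denominator of $P_j$. Let $\p_\pm$ and $\E_\pm$ refer to drawing the angles, then the sample from $Q$, and then an independent point $X$ from $P$.

\emph{Step 3: the two joint laws are close.} For feature $j$, the number $i$ of ones in the sample and the value $x=X_j$ form a sufficient statistic. Its law is $M_\pm=M_0\pm\Gamma$, where
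\begin{align*}
M_0(i,x)&=\frac1\pi\int_0^\pi\binom mi\theta^{i+x}(1-\theta)^{m+1-i-x}\,\frac{K^x}\mu\,d\vartheta,\\
\Gamma(i,x)&=\frac{K^x}{2K}\cdot\frac1\pi\int_0^\pi\binom mi\theta^{i+x}(1-\theta)^{m+1-i-x}\cos k\vartheta\,d\vartheta.
\end{align*}
When $\vartheta$ is uniform, $\theta$ has density at least $2/\pi$ on $(0,1)$. A beta integral then gives $M_\pm\ge M_0/2\ge c/(m+2)^2$.

The last integral, with its factor $1/\pi$, is the $k$-th Fourier coefficient of an even trigonometric polynomial. By \eqref{eq:ellipse} and the binomial theorem, this polynomial has modulus at most $(\cosh g)^{m+1}$ on the line $\operatorname{Im}\vartheta=g$. Moving the path of integration to that line gives $|\Gamma(i,x)|\le\zeta$. Summing over the $2(m+1)$ values of $(i,x)$, we obtain from \eqref{eq:scales}
\begin{equation}\label{eq:chi}
\chi^2(M_+\|M_-)\le Cm^3\zeta^2=o(1/\Lambda).
\end{equation}

\emph{Step 4: the two signal strengths differ.} Let $\lambda_\pm=\E_\pm\ell_j(X_j)$, which is the prior mean of $\KL(P_j\|Q_j)$. The lower bound on the prior densities gives $c\le\lambda_\pm\le B$. Also,
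$$\lambda_+-\lambda_-=2B\sum_{i=0}^m\Gamma(i,1)-\frac1{\pi K}\int_0^\pi\mu\log\mu\,\cos k\vartheta\,d\vartheta.$$
The first term is $O(m\zeta)$. By \eqref{eq:series}, the second term has absolute value
$$\frac{K-1}{4K}\Big|a_k\cosh\omega+\frac{a_{k-1}+a_{k+1}}2\Big|=\frac{K-1}{4K}e^{-k\omega}\Big\{\frac{e^\omega}{k(k-1)}-\frac{e^{-\omega}}{k(k+1)}\Big\}\ge\frac{c\,e^{-k\omega}}{k^2}.$$
By \eqref{eq:scales}, $|\lambda_+-\lambda_-|\sqrt\Lambda\to\infty$. Exchanging the labels if necessary, assume $\lambda_+>\lambda_-$.

\emph{Step 5: conclusion.} Take $d=\lceil2\Lambda/(\lambda_++\lambda_-)\rceil$, which is of order $\Lambda$. Then $(d\lambda_+-\Lambda)/\sqrt\Lambda$ and $(\Lambda-d\lambda_-)/\sqrt\Lambda$ both tend to infinity. Under $\p_\pm$, the variable $\ell(X)$ is a sum of $d$ bounded i.i.d.\ terms with mean $\lambda_\pm$. Chebyshev's inequality and \eqref{eq:np} give
$$\E_+(P\phi^*)\to1,\qquad \E_-(P\phi^*)\to0.$$
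For each $Q$, a valid rule has $P\hat\phi\le P\phi^*$ with probability at least $1-\delta$. So $\E_-\hat\phi(X)\le\delta+o(1)$. By \eqref{eq:chi}, the laws of $(V_1,\dots,V_m,X)$ under $\p_+$ and $\p_-$ are at total variation distance $o(1)$. Hence
$$\E_+(P\hat\phi)=\E_+\hat\phi(X)\le\delta+o(1).$$
Finally, let $\nu=\E_+R_1(\phi^*)=o(1)$. The laws $Q$ with $R_1(\phi^*)\le\sqrt\nu$ have prior probability at least $1-\sqrt\nu$. For at least one of them, the expected power is at most $\{\delta+o(1)\}/(1-\sqrt\nu)=\delta+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For a correct score, $P=\tP$ satisfies Assumption~\ref{as:alt} and $\rho=0$. By Theorem~\ref{thm:main}, the excess type II error is at most $\eta$ with probability at least $1-\delta$ once
$$m\ge\max\Big\{\frac{C\log(1/\delta)}{\eta^2},\ \frac{\log\Lambda}{2\kappa'}+\frac{\log(C/\eta)}{\kappa'}\Big\}.$$
Taking $\kappa'=\kappa/2$ gives the finite-sample upper bound. Letting $\alpha\to0$ and then $\kappa'\uparrow\kappa$ bounds the upper limit by $1/(2\kappa)$.

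Theorem~\ref{thm:lower}(a) gives $m^*\ge c\eta^{-2}\log(1/\delta)$ for small $\eta$. Next, a rule as in the definition of $m^*$ has expected excess type II error at most $\eta+\delta\le0.6$, whereas Theorem~\ref{thm:lower}(b) gives at least $0.9-o(1)$. So for each $\kappa''>\kappa$, we have $m^*>(\log\Lambda)/(2\kappa'')$ whenever $\alpha\le\alpha_0(B,\kappa'')$. This proves the limit. With $\kappa''=2\kappa$, it also completes the finite-sample lower bound, since $\log\Lambda$ is bounded for $\alpha>\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}(a)]
Let $X\sim Q$ be independent of the sample. Form the $(m+1)^d$ points obtained by choosing, for each $j$, one of $V_{1j},\dots,V_{mj},X_j$. To each of these points, assign the fraction of the points whose score is at least as large as its own. At most a fraction $\alpha\delta$ of the assigned values are at most $\alpha\delta$. All the assigned values have the same distribution, because the array is invariant in law under a separate permutation of each feature. The value assigned to $X$ is $\widehat Q^X\{S\ge S(X)\}$. Hence $\E R_0(\hat\phi_{\mathrm{perm}})\le\alpha\delta$, and validity follows from Markov's inequality.

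The claim on the type II error is linear in $P$. So let $P$ be a product law that satisfies Assumption~\ref{as:alt} and $\KL(P\|Q)\le2\Lambda$. Put $r_j=dP_j/dQ_j$ and $\mathcal R=\{S>t\}$, and let $X\sim P$. The mean of the random measure $\widehat Q^X$ has density $\prod_j\{1+(r_j-1)/(m+1)\}$ with respect to $Q$. H\"older's inequality and $1+y\le e^y$ give
$$\E\widehat Q^X(\mathcal R)\le Q(\mathcal R)^{\frac m{m+1}}\Big(\prod_jQ_je^{r_j-1}\Big)^{\frac1{m+1}}.$$
By Lemma~\ref{lem:basic}(b),
$$\log Q_je^{r_j-1}\le C\var_Q(r_j)\le C\var_Q(\ell_j)\le C\KL(P_j\|Q_j).$$
The product is therefore at most $\alpha^{-C'}$ for a constant $C'$. Take $C=C'+1$ in the statement. Since $2m/(m+1)\ge1$, we get $\E\widehat Q^X(\mathcal R)\le\alpha\delta\eta$. If $X\in\mathcal R$ and $\hat\phi_{\mathrm{perm}}(X)=0$, then $\widehat Q^X(\mathcal R)>\alpha\delta$. By Markov's inequality, this has probability at most $\eta$.
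\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}(b)]
Class 1 will differ from class 0 in one of many blocks of features. A valid rule must allow for a class 0 law in which some blocks are shifted towards class 1 although their data look typical.

\emph{Step 1: construction.} Fix $p\in(1/2,3/4]$ with $2(1-p)\ge e^{-B}$. Put $b=2p-1$ and $h=b/\{500(m+1)\}$. Let $\lambda_0$ and $\lambda_1$ be the Kullback--Leibler divergences of $\mathrm{Bern}(p)$ from $\mathrm{Bern}(1/2)$ and from $\mathrm{Bern}(1/2+h)$. Both lie in $[c,B]$, and
$$\lambda_0-\lambda_1=\int_{1/2}^{1/2+h}\frac{p-q}{q(1-q)}\,dq\ge bh.$$
Let $n=\lceil2\Lambda/(\lambda_0+\lambda_1)\rceil$ and $y=bnh$. Then $y$ is of order $\Lambda/m$, so $y/\sqrt\Lambda\to\infty$. For small $\alpha$,
\begin{equation}\label{eq:means}
\Lambda+y/2\le n\lambda_0\le2\Lambda,\qquad n\lambda_1\le\Lambda+B-y/2.
\end{equation}
Let $A_0,A_1,A_2$ be the laws of $n$ independent Bernoulli variables with parameters $1/2$, $1/2+h$ and $p$, respectively. With $w=8(m+1)nh^2=2y/125$, we have
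\begin{equation}\label{eq:chis}
\chi^2\big(A_1^{\otimes(m+1)}\|A_0^{\otimes(m+1)}\big)\le(1+4h^2)^{(m+1)n}\le e^w,\qquad \chi^2\big(A_0^{\otimes m}\|A_1^{\otimes m}\big)+1=(1-4h^2)^{-mn}\le e^w.
\end{equation}
Use $N=\lceil e^{6w}\rceil$ blocks of $n$ features, and note that $\log N\le7w\le y/8$ for small $\alpha$. Let $Q=A_0^{\otimes N}$. Let $P^{(J)}$ have law $A_2$ on block $J$ and law $A_0$ on the others, and put $P=N^{-1}\sum_JP^{(J)}$. By \eqref{eq:means}, $P\in\mathcal M(Q)$.

Take $t=\Lambda+y/8$. Markov's inequality gives $Q(S>t)\le e^{-t}\le\alpha^{1+c/m}$. We have $S\ge\log(dP^{(J)}/dQ)-\log N$. Under $P^{(J)}$, the right side has mean at least $t+y/4$ and variance $O(\Lambda)$. Hence $P(S\le t)\to0$.

\emph{Step 2: two experiments.} Put $\nu=e^{-4w}$. In Experiment 1, draw $\xi_1,\dots,\xi_N$ i.i.d.\ from $\mathrm{Bern}(\nu)$, and draw the sample from the product law $Q_\xi=\bigotimes_iA_{\xi_i}$. For a valid rule, the event $\{Q_\xi\hat\phi>\alpha\}$ has probability at most $\delta$.

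In Experiment 2, choose a block $J$ uniformly and set $\xi_J=1$, but draw the data of that block from $A_0$. Treat the other blocks as in Experiment 1. The likelihood ratio of $(\xi,V_1,\dots,V_m)$ with respect to Experiment 1 is an average of $N$ i.i.d.\ variables of mean one. By \eqref{eq:chis}, each has second moment at most $e^w/\nu$. The $\chi^2$ divergence is thus at most $e^w/(N\nu)\le e^{-w}\to0$. So in Experiment 2, the event $\{Q_\xi\hat\phi>\alpha\}$ has probability at most $\delta+o(1)$.

\emph{Step 3: power.} In Experiment 2, draw a new point $X$ with block $J$ from $A_2$ and each other block $i$ from $A_{\xi_i}$. Its log density ratio with respect to $Q_\xi$ has mean $n\lambda_1$ and variance $O(\Lambda)$. By \eqref{eq:np} and \eqref{eq:means}, every classifier of level $\alpha$ under $Q_\xi$ has power $o(1)$ against this law, uniformly in $\xi$ and $J$. Together with Step 2, this gives $\E\hat\phi(X)\le\delta+o(1)$ in Experiment 2.

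Given $J$, compare the law of $(V_1,\dots,V_m,X)$ in Experiment 2 with $Q^{\otimes m}\otimes P^{(J)}$. Both are products over blocks, and they agree on block $J$. On each other block, the first law is $(1-\nu)A_0^{\otimes(m+1)}+\nu A_1^{\otimes(m+1)}$ and the second is $A_0^{\otimes(m+1)}$. By \eqref{eq:chis}, their $\chi^2$ divergence is at most $(1+\nu^2e^w)^N-1$. This tends to zero because $N\nu^2e^w\le2e^{-w}$. Averaging over $J$, we conclude that $\E(P\hat\phi)\le\delta+o(1)$ when the sample is drawn from $Q$.
\end{proof}

\end{document}
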